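# Sharp Rates for Deep Nonparametric Estimation of Smooth Operators on Low Dimensional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low intrinsic dimension of the data is a standard explanation of why operators between infinite dimensional spaces can be learned. In a fixed Euclidean space, an $s$-smooth function on a set of box-counting dimension $d_0$ can be estimated at Stone's rate $n^{-2s/(2s+d_0)}$. We show that this fails for operators between Hilbert spaces for every $s>1$, and we find the rate that replaces it. If the Kolmogorov widths of the input set decay like $m^{-1/\tau}$ and $s=k+\alpha$, the minimax rate is $n^{-2s_*/(2s_*+d_0)}$, where
$$s_*=1+q+\cdots+q^{k-1}+\alpha q^k,\qquad q=1-\tau/d_0 .$$
Each derivative is therefore worth $q$ times the previous one. A deep ReLU network with data-driven encoders attains this rate up to logarithms. The lower bound already holds when the inputs are snapshots of one solution of a linear dispersive equation. We also determine the sharp dependence on a finite ambient dimension, the worst-case Kolmogorov widths of smooth images, and the different minimax exponent for scalar outputs.

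## 1 Introduction

Many computational tasks ask for a map between function spaces. Examples are the map from the coefficient of a partial differential equation (PDE) to its solution, and the map from a scattered wave to the medium. A common method encodes the input and the output by finitely many numbers and trains a deep network between the two codes [4, 22].

Liu, Yang, Chen, Zhao and Liao [20] bounded the generalization error of this method for Lipschitz operators. When the encoded inputs lie on a $d_0$-dimensional manifold, their network estimation error is $n^{-2/(2+d_0)}$ times logarithms and powers of the two encoding dimensions. Two projection errors are added to it. For noisy outputs encoded by principal component analysis (PCA), their bound also has a term that does not decay with $n$. Autoencoders are treated in [19].

Some structure is necessary for such algebraic rates. Under Gaussian or product input measures, no finite smoothness gives an algebraic rate [1, 17], and the sharp logarithmic rates for Lipschitz operators were found in [21]. Algebraic minimax rates are known for holomorphic operators [13]. The survey [6] asks for other relevant classes with algebraic minimax rates.

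For inputs in a Euclidean space, the interplay of smoothness and intrinsic dimension is well understood. Deep networks attain Stone's rate $n^{-2s/(2s+d_0)}$ [25] on manifolds [8] and on sets of box-counting dimension $d_0$ [24], with constants that grow with the ambient dimension [15]. For $s\le1$, covering numbers give this rate in any metric space [18]. For $s>1$ these arguments break down in a Hilbert space, where a Taylor polynomial has infinitely many coefficients.

The question of this paper is what smoothness is worth when the inputs are low dimensional but span an infinite dimensional space. This situation is typical of waves and transport, whose solution sets depend on few parameters and have slowly decaying Kolmogorov widths [12]. We obtain the following results.

1. We determine the minimax rate, up to constants, for every smoothness $s$, intrinsic dimension $d_0$ and width exponent $\tau$ (Theorem 1). To our knowledge, the effective smoothness $s_*$ has not appeared before. It also governs the Kolmogorov widths of the output set (Corollary 1).
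2. We show that a sparse deep ReLU network attains this rate up to logarithms without knowing the input distribution (Theorem 2). The bound has no extra factors in the encoding dimensions, no separate projection errors and no noise floor.
3. We show that trajectories of the transport, Schrödinger and Airy equations are extremal (Theorem 3).
4. We find the sharp power of the ambient dimension when that dimension is finite (Theorem 4), and the minimax exponent for functionals (Theorem 5).

Several tools are borrowed. The encoder–decoder framework is that of [4, 20], and our input encoder is the greedy reduced basis analyzed in [5]. Dividing a budget among tensor blocks is the idea of sparse grids [7]. Random linear images of tensor features were used for lower bounds in [21]. Theorem 3 adapts the method of diminishing ranges from Waring's problem [27]. The main new step is an approximation scheme that fits each Taylor degree on its own partition, together with constructions showing that it cannot be improved.

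Section 2 sets up the problem and Section 3 states the main results. Sections 4, 5 and 6 treat dispersive equations, finite ambient dimension and functionals. Section 7 contains the proofs, with three lemmas deferred to the appendix, and Section 8 concludes.

## 2 A general framework

### 2.1 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be real separable Hilbert spaces, both infinite dimensional unless stated otherwise. Let $B$ be the closed unit ball of $\mathcal X$. For a set $\Omega$, let $\mathcal N(\delta,\Omega)$ be the least number of balls of radius $\delta$ that cover it. Its Kolmogorov widths are
$$w_m(\Omega)=\inf_{\dim V\le m}\ \sup_{u\in\Omega}\operatorname{dist}(u,V).$$

Write $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. For an operator $\Psi$ with $k$ continuous Fréchet derivatives near $B$, define
$$\|\Psi\|_{\mathcal C^s}=\max\Big\{\max_{j\le k}\sup_{u\in B}\|\mathrm D^j\Psi(u)\|,\ \sup_{u\ne u'\in B}\frac{\|\mathrm D^k\Psi(u)-\mathrm D^k\Psi(u')\|}{\|u-u'\|^\alpha}\Big\}.$$
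Multilinear maps carry the operator norm.

The network class $\mathcal F_{\rm NN}(d_{\mathcal Y},L,p,K)$ consists of the maps $\Gamma=W\phi$. Here $\phi:\mathbb R^{d_{\mathcal X}}\to\mathbb R^p$ is a ReLU feedforward network with $L$ layers, width at most $p$ and at most $K$ nonzero parameters, and $W\in\mathbb R^{d_{\mathcal Y}\times p}$ is arbitrary. The weights are not bounded. Unlike in [20], all output coordinates share the hidden layers.

**Notations.** Constants $C,c>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $s,d_0,\tau,A,\sigma$ of Section 3.1. We write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$ and $\|\cdot\|_n$ for its empirical version. Estimators are assumed to be measurable.

### 2.2 Problem setup and a learning framework

**Setting 1.** We observe $v_i=\Psi(u_i)+\epsilon_i$ and $u_i$ for $i=1,\dots,n$. The $u_i$ are i.i.d. with law $\gamma$ on $\mathcal X$. The $\epsilon_i$ are i.i.d. with law $\mu$ on $\mathcal Y$ and are independent of the inputs.

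The network estimator is computed in two stages.

- **Stage 1.** Repeatedly select the training input farthest from the span of those already selected, and orthonormalize. This gives the *greedy basis* $e_1,e_2,\dots$. Set $E^n_{\mathcal X}(u)=(\langle u,e_i\rangle)_{i\le d_{\mathcal X}}$, padded with zeros if the selection stops early. Let $E^n_{\mathcal Y}$ and $D^n_{\mathcal Y}$ be the encoder and decoder of an orthonormal basis of $\operatorname{span}\{v_1,\dots,v_n\}$. This is PCA with all components kept.
- **Stage 2.** Choose $\Gamma_{\rm NN}\in\mathcal F_{\rm NN}$ that minimizes $\frac1n\sum_i\|\Gamma(E^n_{\mathcal X}u_i)-E^n_{\mathcal Y}v_i\|^2$ up to an additive error $1/n$.

The estimator is $\Psi_{\rm NN}=\operatorname{clip}\circ D^n_{\mathcal Y}\circ\Gamma_{\rm NN}\circ E^n_{\mathcal X}$, where clip is the projection onto the unit ball of $\mathcal Y$.

## 3 Main results

### 3.1 Assumptions

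Fix $A\ge1$, $\sigma>0$ and $0<\tau\le d_0$.

**Assumption 1** (Intrinsic dimension). The measure $\gamma$ is supported on a compact set $\Omega\subset B$ with $\mathcal N(\delta,\Omega)\le A\delta^{-d_0}$ for $0<\delta\le1$.

**Assumption 2** (Linear approximability). For all $m\ge1$, $w_m(\Omega)\le Am^{-1/\tau}$.

**Assumption 3** (Smooth operator). $\|\Psi\|_{\mathcal C^s}\le1$.

**Assumption 4** (Noise). $\mathbb E\epsilon=0$ and $\|\epsilon\|\le\sigma$.

No manifold structure or density is assumed. Taking the span of a net shows that Assumption 1 implies Assumption 2 with $\tau=d_0$ and a larger $A$. The infimum of the admissible $\tau$ is the thickness exponent of Hunt and Kaloshin [14].

The minimax risk is
$$\mathcal R_n(\gamma,\mathcal Y)=\inf_{\widehat\Psi}\ \sup_{\Psi,\mu}\ \mathbb E\|\widehat\Psi-\Psi\|_\gamma^2 ,$$
where $\Psi$ and $\mu$ satisfy Assumptions 3 and 4, and $\widehat\Psi$ may depend on $\gamma$.

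### 3.2 Generalization error with general input sets

Define the *effective smoothness*, with the convention $0^0=1$, by
$$s_*=\sum_{i=0}^{k-1}q^i+\alpha q^k,\qquad q=1-\frac{\tau}{d_0}. \tag{1}$$

**Theorem 1.** *In Setting 1, with the supremum taken over all $\gamma$ satisfying Assumptions 1 and 2,*
$$\sup_\gamma\mathcal R_n(\gamma,\mathcal Y)\asymp n^{-\frac{2s_*}{2s_*+d_0}} .$$

**Theorem 2.** *In Setting 1, let Assumptions 1–4 hold and let $n\ge2$. Put $m=\lceil(n/\log^4n)^{d_0/(2s_*+d_0)}\rceil$. With suitable constants, choose*
$$d_{\mathcal X}=m,\qquad L=O(\log n),\qquad p=O(m),\qquad K=O(m\log n).$$
*Then*
$$\mathbb E\|\Psi_{\rm NN}-\Psi\|_\gamma^2\lesssim\Big(\frac{\log^4n}{n}\Big)^{\frac{2s_*}{2s_*+d_0}} .$$

Theorems 1 and 2 are proved in Sections 7.3 and 7.4. Formula (1) has the following consequences.

- For $s\le1$ we have $s_*=s$. For every $s>1$ we have $s_*<s$, so no estimator attains Stone's rate over the class.
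- If only the intrinsic dimension is controlled, so that $\tau=d_0$, then $s_*=\min\{s,1\}$. Smoothness beyond Lipschitz continuity gives no gain.
- As $s\to\infty$, $s_*\to d_0/\tau$ and the exponent tends to $2/(2+\tau)$. Slow decay of the widths thus limits every method, including those with nonlinear encoders.
- As $\tau\to0$, $s_*\to s$. Smooth attractors of dissipative PDEs have thickness zero [10]. On such attractors of finite dimension, Stone's exponent holds up to an arbitrarily small loss.

The following count explains (1). With $m$ coefficients, constants can be fitted on cells of diameter $\delta_0=m^{-1/d_0}$. At that resolution $\delta_0^{-\tau}$ directions are visible. Linear terms can therefore be afforded on only $m\delta_0^{\tau}$ cells, which have diameter $\delta_1=\delta_0^q$. Quadratic terms need cells of diameter $\delta_2=\delta_1^q$, and so on. Fitting each degree on its own partition leaves the error $\delta_0\cdots\delta_{k-1}\delta_k^\alpha=m^{-s_*/d_0}$.

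**Remark 1.** The hidden layers constructed in Section 7.4 are computed from the training inputs alone, by greedy selections and a random projection. Freezing them and solving a linear least squares problem for $W$ gives the bound of Theorem 2 as well.

The same exponent controls the output projection error. The following is a finite-smoothness counterpart of the theorem of Cohen and DeVore on widths of holomorphic images [9].

**Corollary 1.** *Under Assumptions 1–3, $w_m(\Psi(\Omega))\le Cm^{-s_*/d_0}$. For every $m\geq1$, some $\Omega$ and $\Psi$ satisfying these assumptions have $w_m(\Psi(\Omega))\ge cm^{-s_*/d_0}$.*

## 4 Generalization error for solutions of dispersive equations

Theorem 1 concerns the worst input set, and particular sets can be easier. The worst case nevertheless occurs for simple PDEs, with one measure serving for all $n$.

Let $\mathcal X=L^2(\mathbb T;\mathbb C)$, viewed as a real Hilbert space, with normalized Fourier basis $(\mathbf e_\xi)_{\xi\in\mathbb Z}$. Fix $a\ge1$ and $0<r<a$. Let $\omega(\xi)$ be $|\xi|^a$ or $\operatorname{sign}(\xi)|\xi|^a$. The solution at time $\theta$ of the linear equation with dispersion relation $\omega$ is
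$$u_\theta=\sum_\xi c_\xi e^{\mathrm i\omega(\xi)\theta}\mathbf e_\xi .$$
The orders $a=1,2,3$ include the transport, Schrödinger and Airy equations.

**Theorem 3.** *Suppose that $\|u_0\|\le1$ and $|c_\xi|\asymp|\xi|^{-r-1/2}$ for $\xi\ne0$. Let $\gamma$ be the law of $u_\theta$ for $\theta$ uniform on $[0,1]$. Then Assumptions 1 and 2 hold with $d_0=a/r$, $\tau=1/r$ and some $A$, and*
$$\mathcal R_n(\gamma,\mathcal Y)\asymp n^{-\frac{2s_*}{2s_*+d_0}},\qquad q=1-\frac1a .$$
*The constants also depend on the bounds for $|c_\xi|$.*

Theorem 3 is proved in Section 7.5.

**Example 1.** For the Schrödinger equation with a sawtooth initial condition, $a=2$ and $r=1/2$. Hence $d_0=4$ and $\tau=2$. For integer $s$, the minimax risk has order $n^{-(2^s-1)/(2^{s+1}-1)}$, that is, $n^{-1/3},n^{-3/7},n^{-7/15},\dots$.

## 5 Generalization error with a finite ambient dimension

For inputs in $\mathbb R^{d_{\mathcal X}}$, Stone's exponent returns once $n$ is large. The phenomenon of Theorem 1 then determines the prefactor.

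**Theorem 4.** *Let $s>1$ and $\mathcal X=\mathbb R^{d_{\mathcal X}}$, with $d_{\mathcal X}\ge k+\lceil d_0\rceil$ and $n\ge d_{\mathcal X}^{k(2s+d_0)/d_0}$. With the supremum taken over all $\gamma$ satisfying Assumption 1,*
$$\sup_\gamma\mathcal R_n(\gamma,\mathcal Y)\asymp\Big(\frac{d_{\mathcal X}^{\kappa}}{n}\Big)^{\frac{2s}{2s+d_0}},\qquad \kappa=\frac{k(k-1+2\alpha)}{2s}.$$
*The constants do not depend on $d_{\mathcal X}$.*

Theorem 4 is proved in Section 7.6. For integer $s$, $\kappa=(s-1)/2$. The sample size is thus effectively divided by the square root of the number of Taylor coefficients.

## 6 Generalization error for functionals

The loss of smoothness persists for scalar outputs, with a different exponent. For $s>1$, let $s'=(s-1)_*$ be the value of (1) at $s-1$, and put
$$s_\circ=1+\min\{s',\ qs'+\tau/2\}.$$

**Theorem 5.** *Let $s>1$ and $n\ge2$. With the supremum taken over all $\gamma$ satisfying Assumptions 1 and 2,*
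$$n^{-\frac{2s_\circ}{2s_\circ+d_0}}\lesssim\sup_\gamma\mathcal R_n(\gamma,\mathbb R)\lesssim n^{-\frac{2s_\circ}{2s_\circ+d_0}}\log^4n .$$

Theorem 5 is proved in Section 7.7. If $s'\le d_0/2$, then $s_\circ=1+s'$, so a functional keeps the full value of one more derivative than an operator does. Table 1 compares the exponents.

| | $s=2$ | $s=3$ | $s=4$ | $s\to\infty$ |
|---|---|---|---|---|
| Stone's rate | 1/2 | 3/5 | 2/3 | 1 |
| Functionals (Theorem 5) | 1/2 | 5/9 | 11/19 | 3/5 |
| Operators (Theorem 1) | 3/7 | 7/15 | 15/31 | 1/2 |

*Table 1: Exponents of $1/n$ for $d_0=4$ and $\tau=2$.*

## 7 Proof of main results

### 7.1 Preliminaries

Throughout, $t=\tau/d_0=1-q$. The minimax risk is nonincreasing in $n$, so lower bounds need only be proved for large $n$.

A *multiscale structure of depth $J$* on a set $\Omega$ consists of an orthonormal system $(e_i)$ and partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\Omega$, each refining the previous one, such that
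$$\sup_{u\in\Omega}\|u-\Pi_mu\|\lesssim m^{-1/\tau},\qquad|\mathcal P_\ell|\lesssim2^{d_0\ell},\qquad\operatorname{diam}Q\lesssim2^{-\ell}\ \ (Q\in\mathcal P_\ell). \tag{2}$$
Here $\Pi_m$ projects onto the span of the first $m$ vectors, or of all of them if there are fewer. We call $Q\in\mathcal P_\ell$ a cell of level $\ell$ and fix a point $c_Q\in Q$. A *cell monomial* is the indicator of a cell times a monomial of degree at most $k$ in the coordinates $\langle u,e_i\rangle$.

**Lemma 1.** *Under Assumptions 1 and 2, every compact subset of $\Omega$ has a multiscale structure of every depth, with its greedy basis as $(e_i)$. The partitions require only Assumption 1.*

*Proof.* By [5, Theorem 3.1], if a compact set of radius at most $A$ has widths at most $Am^{-1/\tau}$, then its greedy basis has uniform error at most $C_\tau Am^{-1/\tau}$.

For each $\ell\le J$, take a maximal $2^{-\ell}$-separated net. Send each point to its nearest point in the net of level $J$, and each net point to its nearest point in the preceding net, breaking ties by index. The nonempty fibers of the composed maps are the cells. At level $\ell$ they have diameter at most $4\cdot2^{-\ell}$. ∎

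The next lemma fits each degree at a different point, starting from the highest degree.

**Lemma 2.** *Let $U_0\subset\dots\subset U_{j-1}$ be convex sets, let $c_i\in U_i$, and let $f$ be $j$ times continuously differentiable. Put $f_j=f$ and, for $i=j-1,\dots,0$,*
$$p_i(x)=\tfrac1{i!}\mathrm D^if_{i+1}(c_i)[x,\dots,x],\qquad f_i=f_{i+1}-p_i .$$
*Then $p_i$ depends only on $f$ and $c_i,\dots,c_{j-1}$. For $u\in U_0$,*
$$\Big\|f(u)-\sum_{i<j}p_i(u)\Big\|\le\sup\big\{\|\mathrm D^jf(x)[z_1,\dots,z_j]\|:\ x\in U_{j-1},\ z_i\in U_{i-1}-U_{i-1}\big\}.$$

*Proof.* Since $p_0,\dots,p_{i-1}$ have degree below $i$, we have $\mathrm D^if_0=\mathrm D^if_i$. For $i<j$ this vanishes at $c_i$. For $x\in U_i$, the mean value inequality gives
$$\|\mathrm D^if_0(x)[z_1,\dots,z_i]\|\le\sup_{x'\in U_i}\|\mathrm D^{i+1}f_0(x')[z_1,\dots,z_i,x-c_i]\| .$$
Apply this for $i=0,\dots,j-1$ and use $\mathrm D^jf_0=\mathrm D^jf$. ∎

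### 7.2 Approximation by cell monomials

**Lemma 3.** *Let $\Omega\subset 2B$ have a multiscale structure of depth $J$. There is a list $\phi_1,\dots,\phi_N$ of $N\lesssim2^{d_0J}$ cell monomials, involving only the first $\lceil2^{d_0J}\rceil$ coordinates, with the following property. If $\Psi$ satisfies the bounds of Assumption 3 on the convex hull of $\Omega$, then there are $y_i\in\mathcal Y$ with $\|y_i\|\lesssim1$ and*
$$\sup_{u\in\Omega}\Big\|\Psi(u)-\sum_i\phi_i(u)y_i\Big\|\lesssim2^{-s_*J}.$$

*Proof.* If $q=0$, then $s_*=\min\{s,1\}$, and we use the value $\Psi(c_Q)$ on each $Q\in\mathcal P_J$. Assume from now on that $0<q<1$.

**Step 1. Decomposition.** Let $T_Q$ be the Taylor polynomial of $\Psi$ of degree $k$ at $c_Q$. Let $Q$ have level $\ell$ and parent $Q'$, with $T_{Q'}=0$ if $\ell=0$. Taylor's theorem for the derivatives of $\Psi$ gives
$$(T_Q-T_{Q'})(x)=\sum_{j=0}^kH_{Q,j}[x-c_Q,\dots,x-c_Q],\qquad\|H_{Q,j}\|\lesssim2^{-(s-j)\ell},$$
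where $H_{Q,j}$ is symmetric and $j$-linear. Along the cells containing $u$, these differences telescope at $x=u$ to $\Psi(u)+O(2^{-sJ})$. This remainder is acceptable because $s\ge s_*$.

Put $P_l=\Pi_{\lceil2^{\tau l}\rceil}$, $\Delta^\ell_\ell=P_\ell$, and $\Delta^\ell_l=P_l-P_{l-1}$ for $l>\ell$. Let $z$ be a difference of two points in the convex hull of a cell of level $\lambda\ge\ell$. By (2),
$$z=\sum_{l\ge\ell}\Delta^\ell_lz,\qquad\|\Delta^\ell_lz\|\lesssim2^{-\max\{l,\lambda\}} . \tag{3}$$

Insert (3) into every argument of $H_{Q,j}$ and use symmetry. The telescoping sum becomes an absolutely convergent sum of *terms*, indexed by $j\le k$, $\ell\le J$ and $l_1\ge\dots\ge l_j\ge\ell$. On $Q\in\mathcal P_\ell$, such a term equals the polynomial
$$f_Q(x)=b\,H_{Q,j}[\Delta^\ell_{l_1}(x-c_Q),\dots,\Delta^\ell_{l_j}(x-c_Q)],\qquad 1\le b\le k! .$$
Define its *position* as $\mathbf l=(l_1,\dots,l_j,\ell,\dots,\ell)\in\mathbb Z^{k+1}$. At most $k+1$ terms share a position.

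**Step 2. Approximating one term.** Given a real number $\Lambda\le J$, we approximate the term with $O(2^{d_0\Lambda})$ cell monomials. Put
$$\lambda_i=\Lambda-t(l_1+\dots+l_i),\qquad 0\le i\le j .$$
Consider the monomials that take at most one coordinate from each of the $j$ factors. Their span contains $f_Q$ and is invariant under translation. Since the $l_i$ are nonincreasing, the number of these monomials of degree $i$ is
$$O(2^{\tau(l_1+\dots+l_i)})=O(2^{d_0(\Lambda-\lambda_i)}).$$

If $\lambda_j\ge\ell$, we keep the term exactly. This uses $O(2^{d_0\ell}2^{d_0(\Lambda-\lambda_j)})=O(2^{d_0\Lambda})$ cell monomials.

Suppose that $\lambda_j<\ell$. If $j=0$, we discard the term. Otherwise, for $u\in Q$, apply Lemma 2 to $f_Q$. Take for $U_i$ the convex hull of the cell of level $\max\{\ell,\lfloor\lambda_i\rfloor\}$ containing $u$, and for $c_i$ the chosen point of that cell. There are two cases for $p_i$.

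- If $\lambda_i<\ell$, then $c_i=\dots=c_{j-1}=c_Q$. All derivatives of $f_Q$ of order below $j$ vanish there, so $p_i=0$.
- If $\lambda_i\ge\ell$, then $p_i$ is determined by the cell of level $\lfloor\lambda_i\rfloor$ containing $u$. Over all such cells it uses $O(2^{d_0\lambda_i}2^{d_0(\Lambda-\lambda_i)})=O(2^{d_0\Lambda})$ cell monomials.

The monomials do not depend on $\Psi$. Their coefficients are $O(1)$, because all derivatives of $f_Q$ are $O(1)$ on $2B$. A nonconstant monomial is used only if $\lambda_1\ge0$, which forces $\tau l_1\le d_0J$. Nothing is used if $\Lambda<0$.

By Lemma 2 and (3), the error in the case $\lambda_j<\ell$ is at most
$$C2^{-(s-j)\ell}\sum_{\pi}\prod_{i=1}^j2^{-\max\{l_{\pi(i)},\lambda_{i-1}\}},$$
where $\pi$ runs over permutations. For $x\ge x'$ and $y\ge y'$,
$$\max\{x,y\}+\max\{x',y'\}\le\max\{x,y'\}+\max\{x',y\}.$$
Hence the identity permutation gives the largest product. The error is therefore $O(2^{-\mathcal E})$, where
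$$\mathcal E=(s-j)\ell+\sum_{i=1}^j\max\{l_i,\lambda_{i-1}\}.$$

**Step 3. A lower bound on $\mathcal E$.** Let $\mathbf q=(1,q,\dots,q^k)$. We claim that $\lambda_j<\ell$ implies
$$\mathcal E\ge s_*\Lambda+c\|\mathbf l-\Lambda\mathbf q\|_1 . \tag{4}$$
Put $\nu_i=\max\{l_i,\lambda_{i-1}\}$ for $i\le j$, and $\nu_i=\ell$ for $j<i\le k+1$. Let
$$S_i=\nu_1+\dots+\nu_i,\qquad\delta_i=\nu_i-\Lambda+tS_{i-1}.$$
For $i\le j$ we have $\nu_i\ge\lambda_{i-1}\ge\Lambda-tS_{i-1}$, so $\delta_i\ge0$. For $i>j$, the inequality $\ell>\lambda_j$ gives
$$\delta_i\ge t\sum_{i'\le j}(\nu_{i'}-l_{i'})\ge0 . \tag{5}$$

The definition of $\delta_i$ is the recursion $S_i=\Lambda+qS_{i-1}+\delta_i$, with $S_0=0$. Solving it and using $\mathcal E=S_k+\alpha\nu_{k+1}$, we obtain
$$\mathcal E=s_*\Lambda+(1-\alpha t)\sum_{i=1}^kq^{k-i}\delta_i+\alpha\delta_{k+1}\ \ge\ s_*\Lambda+c\sum_i\delta_i .$$
The recursion also gives $|\nu_i-q^{i-1}\Lambda|\lesssim\sum_{i'}\delta_{i'}$. Together with (5), this yields $\|\mathbf l-\Lambda\mathbf q\|_1\lesssim\sum_i\delta_i$, which proves (4).

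**Step 4. Summation.** For a term at position $\mathbf l$, put $\rho=\|\mathbf l-J\mathbf q\|_1$ and choose $\Lambda=J-\eta\rho$, where $\eta>0$ is a small constant. Then $\|\mathbf l-\Lambda\mathbf q\|_1\ge(1-(k+1)\eta)\rho$. By (4), for small $\eta$ the term is approximated with error $O(2^{-s_*J-c\rho/2})$. It uses $O(2^{d_0J-d_0\eta\rho})$ cell monomials. Summing both bounds over $\mathbf l\in\mathbb Z^{k+1}$ proves the lemma. ∎

### 7.3 Proof of Theorem 1 and Corollary 1

**Upper bounds.** Let $U\subset L^2(\gamma)$ be a finite dimensional space with orthonormal basis $(\phi_j)$. Estimate each coefficient $\int\phi_j\Psi\,d\gamma$ by $\frac1n\sum_i\phi_j(u_i)v_i$. This estimate is unbiased and has variance at most $(1+\sigma)^2/n$. The resulting estimator satisfies
$$\mathbb E\|\widehat\Psi-\Psi\|^2_\gamma\le\operatorname{dist}(\Psi,U\otimes\mathcal Y)^2+(1+\sigma)^2\frac{\dim U}{n}. \tag{6}$$
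For the space given by Lemmas 1 and 3, the right side is $O(2^{-2s_*J}+2^{d_0J}/n)$. Taking $2^J\asymp n^{1/(2s_*+d_0)}$ proves the upper bound of Theorem 1. The span of the $y_i$ in Lemma 3 gives that of Corollary 1.

The lower bounds use two lemmas, proved in Appendices A and B. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$.

**Lemma 4.** *Let $0<h\lesssim1$ and let $Z\subset\mathcal X$ be a finite $5h$-separated set. Let $\Delta_1,\dots,\Delta_k$ be orthogonal projections with $\|\Delta_iz\|\lesssim h$ for $z\in Z$. Let $H_z$ be $k$-linear maps into a Hilbert space with $\|H_z\|\lesssim1$. Then the map*
$$\Phi(u)=h^\alpha\sum_{z\in Z}\varphi\big(\|u-z\|^2/h^2\big)\,H_z[\Delta_1u,\dots,\Delta_ku]$$
*satisfies $\|\Phi\|_{\mathcal C^s}\lesssim1$.*

When $H_z$ is the tensor product of its arguments, placed in a separate orthogonal summand for each $z$, we call $\Phi$ the *tensor map*.

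**Lemma 5.**

*(i) Let $y_1,\dots,y_M\in\mathcal Y$ be orthonormal, where $\mathcal Y$ may be finite dimensional. Let $(f_i)$ be a finite orthogonal family in $L^2(\gamma;\mathcal Y)$. Suppose that each $f_i$ is a scalar function times one of the $y_j$, and that $M\|f_i\|_\gamma^2\lesssim1/n$. Suppose also that, for at least 99% of the sign vectors $\zeta$, the sum $\sum_i\zeta_if_i$ agrees $\gamma$-a.e. with an operator of $\mathcal C^s$ norm $O(1)$. Then $\mathcal R_n(\gamma,\mathcal Y)\gtrsim\sum_i\|f_i\|^2_\gamma$.*

*(ii) Let $\dim\mathcal Y=\infty$. Let $\Phi$ take values in a Euclidean space, with $\|\Phi\|_{\mathcal C^s}\lesssim1$ and $\|\langle w,\Phi\rangle\|_\gamma^2\lesssim1/n$ for every unit vector $w$. Then $\mathcal R_n(\gamma,\mathcal Y)\gtrsim\|\Phi\|_\gamma^2$.*

**A product set.** Let $j\le k$, and let $J_0\ge\dots\ge J_j\ge0$ be real numbers. Put $h=\sqrt{k+1}\,2^{-J_j}$ and $n_i=\lceil2^{d_0(J_{i-1}-J_i)}\rceil$. Let $Z$ be a cubic grid in $\mathbb R^{\lceil d_0\rceil}$ that contains $0$, has spacing $5h$, and has $|Z|\asymp2^{d_0J_j}$ points. Let $\gamma$ be uniform on the points
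$$\big(z,\ 2^{-J_0}\mathbf b_1,\ \dots,\ 2^{-J_{j-1}}\mathbf b_j\big), \tag{7}$$
where $z\in Z$ and $\mathbf b_i$ is a standard basis vector of $\mathbb R^{n_i}$. There are $N\asymp2^{d_0J_0}$ such points, all of norm $O(1)$.

For $\delta\le1$, this set is covered by $O(\delta^{-d_0})$ balls of radius $O(\delta)$, as the following three cases show.

- If $\delta\ge2^{-J_j}$, it suffices to cover $Z$. This takes $O(1+|Z|(h/\delta)^{\lceil d_0\rceil})=O(\delta^{-d_0})$ balls.
- If $2^{-J_{i-1}}\le\delta<2^{-J_i}$, we may ignore $\mathbf b_1,\dots,\mathbf b_i$. This leaves $O(2^{d_0J_i})$ points.
- If $\delta<2^{-J_0}$, we use all $N$ points.

Take $j=k$, and let $\Delta_i$ project onto the block containing $\mathbf b_i$. The tensor map sends the $N$ points to mutually orthogonal vectors of common length
$$\varepsilon\asymp2^{-(J_0+\dots+J_{k-1}+\alpha J_k)} . \tag{8}$$
Thus $\|\Phi\|_\gamma=\varepsilon$ and $\|\langle w,\Phi\rangle\|^2_\gamma\le\varepsilon^2/N$ for unit $w$. By Lemma 5(ii),
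$$\mathcal R_n(\gamma,\mathcal Y)\gtrsim\varepsilon^2\qquad\text{whenever }\varepsilon^2\lesssim N/n . \tag{9}$$

**Lower bounds.** Choose $J_i=q^iJ$, so that $n_i=\lceil2^{\tau J_{i-1}}\rceil$. Keeping the coordinates of $Z$ and the blocks of amplitude above $\delta$ gives a subspace of dimension $O(\delta^{-\tau})$ with error $O(\delta)$. Hence the widths are $O(m^{-1/\tau})$.

Shrinking the set and $h$ by a constant factor makes Assumptions 1 and 2 hold with the given $A$, and changes only constants in (8) and (9). Now $\varepsilon\asymp2^{-s_*J}$, and (9) with $2^J=n^{1/(2s_*+d_0)}$ completes the proof of Theorem 1.

Finally, $N$ orthogonal vectors of length $\varepsilon$ have $w_m^2\ge\varepsilon^2(1-m/N)$. Choosing $J$ with $2m\le N\lesssim m$ completes the proof of Corollary 1. ∎

### 7.4 Proof of Theorem 2

The loss is at most $4$, so we may assume that $n$ is large and $\log n\le m\le n/2$. Let $\mathcal F$ be the class of maps $u\mapsto\sum_{i\le p}\phi_i(E^n_{\mathcal X}u)y_i$, with $\phi$ as in Section 2.1 and arbitrary $y_i\in\mathcal Y$. Projecting the $y_i$ onto the span of the observed outputs cannot increase the empirical loss. Stage 2 therefore minimizes this loss over $\mathcal F$ up to $1/n$. We use the following lemma, proved in Appendix C.

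**Lemma 6.** *Let $\widehat f,f^*\in\mathcal F$ depend on the data. If the empirical loss of $\widehat f$ exceeds that of $f^*$ by at most $1/n$, then*
$$\mathbb E\|\operatorname{clip}\widehat f-\Psi\|_\gamma^2\lesssim\mathbb E\|f^*-\Psi\|_n^2+\frac{m\log^4n}{n}.$$

It remains to approximate $\Psi$ on the training inputs. Put $J=\lfloor d_0^{-1}\log_2m\rfloor$.

**Step 1. Partitions.** By the Johnson–Lindenstrauss lemma [16], there is a linear map $R$ from $\mathbb R^m$ to a space of dimension $O(\log n)$ that multiplies each distance between encoded training inputs by a factor in $[1/2,1]$. The points $x_i=RE^n_{\mathcal X}u_i$ form a $1$-Lipschitz image of a subset of $\Omega$. Partition them as in Lemma 1 and pull the partitions back to the inputs.

A cell of level $\ell\le J$ then has diameter $O(2^{-\ell}+m^{-1/\tau})=O(2^{-\ell})$. Together with the greedy basis, this is a multiscale structure on the sample. Lemma 3 gives $O(m)$ cell monomials in the $m$ encoded coordinates, with error $O(m^{-s_*/d_0})$.

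**Step 2. Indicators.** The point $z$ of the finest net that is nearest to $x$ maximizes the affine score $g_z(x)=2\langle z,x\rangle-\|z\|^2$. A small perturbation of the constant terms implements the tie-breaking rule and makes the maximizer unique at every $x_i$. For sufficiently large $M$, the function
$$\operatorname{ReLU}\big(1-M(\max_{z'}g_{z'}-g_z)\big)$$
equals the indicator of the cell of $z$ on the sample. The maximum is computed by a binary tree of depth $O(\log n)$. Indicators of coarser cells are sums of these indicators. The map $R$, the scores, the sums and the values carried between layers use $O(m\log n)$ parameters.

**Step 3. Products.** Each cell monomial is a product of at most $k+1$ numbers in $[-1,1]$. The multiplication network of [28, Proposition 3] computes it to accuracy $n^{-2}$ with constant width and depth $O(\log n)$.

The coefficients $y_i$ are bounded, so we obtain $f^*\in\mathcal F$ with $\|f^*-\Psi\|_n\lesssim m^{-s_*/d_0}+1/n$. Lemma 6 and the choice of $m$ prove the theorem. The hidden layers do not depend on $\Psi$, so Lemma 6 also proves Remark 1. ∎

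### 7.5 Proof of Theorem 3

For $0<\delta=|\theta-\theta'|\le1$,
$$\|u_\theta-u_{\theta'}\|^2=4\sum_\xi|c_\xi|^2\sin^2(\omega(\xi)\delta/2)\asymp\delta^{2/d_0}. \tag{10}$$
Indeed, since $r<a$, the frequencies $|\xi|\le\delta^{-1/a}$ contribute an amount of order $\delta^{2r/a}$. The others contribute $O(\delta^{2r/a})$. This gives Assumption 1, and Fourier truncation gives Assumption 2. The upper bound follows from Theorem 1.

For the lower bound, we construct for every large $N$ a map $\Phi$ with
$$\|\Phi\|_{\mathcal C^s}\lesssim1,\qquad\|\Phi\|_\gamma\asymp\varepsilon:=N^{-s_*/d_0},\qquad\|\langle w,\Phi\rangle\|_\gamma^2\lesssim\varepsilon^2/N\quad(\|w\|=1). \tag{11}$$
Lemma 5(ii) with $N=n^{d_0/(2s_*+d_0)}$ then finishes the proof. We use the Montgomery–Vaughan inequality [23]: for $\delta$-separated real frequencies $\lambda_\nu$ and an interval $I$,
$$\int_I\Big|\sum_\nu b_\nu e^{\mathrm i\lambda_\nu\theta}\Big|^2d\theta\le\Big(|I|+\frac{2\pi}\delta\Big)\sum_\nu|b_\nu|^2 . \tag{12}$$

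**Diminishing ranges.** First let $a>1$ and $k\ge1$. Fix $0<b<1$ with $k(2b)^a\le1/2$, and put
$$N_1=N^{1/a},\qquad N_{i+1}=bN_i^q\quad(1\le i<k),\qquad N_0=\lceil N_k^{a-1}\rceil .$$
Then $N_i\asymp N^{q^{i-1}/a}$ for $i\ge1$, $N_0\asymp N^{q^k}$, and $N_0N_1\cdots N_k\asymp N$.

Consider the sums $\xi_1^a+\dots+\xi_k^a$ with integers $\xi_i\in[N_i,2N_i)$. If two tuples first differ at index $i$, that index contributes at least $N_i^{a-1}$ to the difference of the sums. Any later indices contribute at most $k(2N_{i+1})^a\le N_i^{a-1}/2$. The sums are therefore $cN_0$-separated.

**The map.** Let $\Delta_i$ project onto the frequencies in $[N_i,2N_i)$, and let $Z=\{u_{j/N_0}:0\le j<N_0\}$. By (10), $Z$ is $5h$-separated for some $h\asymp N_0^{-1/d_0}$. Moreover, $\|\Delta_iu_\theta\|\asymp N_i^{-r}\lesssim h$. Let $\Phi$ be the tensor map, formed with complex tensor products. Lemma 4 gives the first claim in (11).

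By (10), each cutoff equals $1$ on a time interval of length at least $c/N_0$, and vanishes outside one of length $C/N_0$. Hence
$$\|\Phi\|_\gamma\asymp h^\alpha\prod_{i=1}^kN_i^{-r}\asymp\varepsilon .$$
Each coordinate of $\Phi(u_\theta)$ is a cutoff times $h^\alpha c_{\xi_1}\cdots c_{\xi_k}e^{\mathrm i\theta(\xi_1^a+\dots+\xi_k^a)}$. The cutoffs have disjoint supports. Applying (12) to each of them gives, for unit $w$,
$$\|\langle w,\Phi\rangle\|_\gamma^2\lesssim\frac{h^{2\alpha}}{N_0}\prod_{i=1}^kN_i^{-2r-1}\asymp\frac{\varepsilon^2}{N}.$$

Two cases remain. If $k=0$, use the cutoffs alone, with $N_0=\lceil N\rceil$. If $a=1$ and $k\ge1$, let $\Phi$ be the linear projection onto the frequencies in $[N,2N)$. The same estimates give (11) in both cases. ∎

### 7.6 Proof of Theorem 4

For an integer $1\le b\le d_{\mathcal X}$, define $J_0,\dots,J_k$ by
$$2^{d_0J_0}=b^\kappa(n/b^\kappa)^{d_0/(2s+d_0)},\qquad2^{d_0J_i}=2^{d_0J_0}b^{-i}.$$
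The condition on $n$ ensures that $J_k\ge0$. Since $s\kappa=\binom k2+k\alpha$, the number $\varepsilon=2^{-(J_0+\dots+J_{k-1}+\alpha J_k)}$ satisfies
$$\varepsilon^2=2^{d_0J_0}/n=(b^\kappa/n)^{2s/(2s+d_0)} .$$

For the upper bound, take $b=d_{\mathcal X}$ and the partitions of Lemma 1. On each cell $Q$ of level $\lfloor J_k\rfloor$, keep the Taylor polynomial $T_Q$. The residual $f=\Psi-T_Q$ has $\|\mathrm D^kf\|\lesssim2^{-\alpha J_k}$ on the convex hull of $Q$. Apply Lemma 2 to $f$, with $j=k$ and the cells of levels $\lfloor J_i\rfloor$. The error is $O(\varepsilon)$. The number of cell monomials is $O(\sum_{i\le k}2^{d_0J_i}b^i)=O(2^{d_0J_0})$. Now use (6).

For the lower bound, take $b=\lfloor(d_{\mathcal X}-\lceil d_0\rceil)/k\rfloor\asymp d_{\mathcal X}$. The set (7) with $j=k$ has $n_i=b$, so it lies in $\mathbb R^{d_{\mathcal X}}$. Shrink it by a constant factor and apply (9). ∎

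### 7.7 Proof of Theorem 5

**Upper bound.** Take a multiscale structure of depth $J\ge1$, with $2^J\asymp n^{1/(2s_\circ+d_0)}$. Write $\pi u=c_Q$ for $u\in Q\in\mathcal P_J$. Then
$$\Psi(u)=\Psi(\pi u)+\langle G(u,\pi u),u-\pi u\rangle,\qquad G(x,x')=\int_0^1\nabla\Psi(x'+\theta(x-x'))\,d\theta .$$
The first term lies in the span of $O(2^{d_0J})$ indicators. The $\mathcal X$-valued map $G$ has $\mathcal C^{s-1}$ norm $O(1)$ on $B\times B$.

The set of pairs $(u,\pi u)$ inherits a multiscale structure. Indeed, $\pi$ maps every cell into itself, and we can interleave two copies of the basis. Apply Lemma 3 to $G$ at each depth $\lambda=0,\dots,J$ and take successive differences. This gives
$$G(u,\pi u)=\sum_{\lambda=0}^JF_\lambda(u)+O(2^{-s'J}),\qquad\|F_\lambda(u)\|\lesssim2^{-s'\lambda}.$$
Here $F_\lambda\in U_\lambda\otimes\mathcal X$, where $U_\lambda$ does not depend on $\Psi$ and has dimension $O(2^{d_0\lambda})$.

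By (3), $u-\pi u=\sum_{l\ge J}x_l(u)$, where $x_l=\Delta_l^J(u-\pi u)$ and $\|x_l\|\lesssim2^{-l}$. Discarding the remainder of $G$ and all $l>s_\circ J$ costs $O(2^{-s_\circ J})$. This leaves $O(J^2)$ terms $\langle F_\lambda,x_l\rangle$.

If $\lambda+tl\le J$, such a term lies in a fixed space of dimension $O(2^{d_0\lambda+\tau l})=O(2^{d_0J})$.

Otherwise, let $\boldsymbol\phi$ be the vector of functions in an $L^2(\gamma)$-orthonormal basis of $U_\lambda$. The term equals $\langle Y,\boldsymbol\phi\otimes x_l\rangle$ for some $Y$ with $\|Y\|\lesssim2^{-s'\lambda}$. The linear map sending $Y$ to this element of $L^2(\gamma)$ has squared Hilbert–Schmidt norm $O(2^{d_0\lambda-2l})$. Its first $\lceil2^{d_0J}\rceil$ singular functions therefore approximate the term with error $O(2^{-\mathcal E})$, where
$$\mathcal E=s'\lambda+l+\tfrac{d_0}2(J-\lambda).$$
If $s'\le d_0/2$, then $\mathcal E\ge(1+s')J$. If $s'>d_0/2$, then $\lambda>J-tl$ and $ts'\le1$ give
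$$\mathcal E\ge s'J+(1-ts'+\tau/2)\,l\ge(1+qs'+\tau/2)J .$$

Thus one space of dimension $O(J^22^{d_0J})$ approximates every $\Psi$ in $L^2(\gamma)$ with error $O(J^22^{-s_\circ J})$. Now use (6).

**Lower bound.** Put $J_i=q^iJ$ and $M=\lceil2^{\tau J}\rceil$. A tensor of order $k$, with all dimensions at most $M$ and independent uniform entries $\pm M^{-1/2}$, has operator norm $O(1)$ with probability at least $1-e^{-M}$. This follows from Hoeffding's inequality and a union bound over $1/(2k)$-nets of the $k$ unit spheres. For large $J$ we have $|Z|e^{-M}\le0.01$, so with probability at least $0.99$ the bound holds for $|Z|$ such tensors at once.

We use two constructions. In each, every point of the support receives an independent uniform sign $\zeta_{z,\mathbf b}$, and $\Phi$ is the scalar map of Lemma 4.

- Take the set (7) with $j=k$, and let
$$H_z=M^{-1/2}\sum_{\mathbf b}\zeta_{z,\mathbf b}\,\mathbf b_1\otimes\dots\otimes\mathbf b_k .$$
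At each point $\Phi=\zeta_{z,\mathbf b}\,\varepsilon$, where $\varepsilon\asymp2^{-(s_*+\tau/2)J}$. Note that $s_*=1+qs'$.
- Take the set (7) with $j=k-1$. Append to each point a $k$-th block $2^{-J}g_{z,\mathbf b}$, with $g_{z,\mathbf b}\in\{\pm M^{-1/2}\}^M$. The covering and width estimates of Section 7.3 still hold. Let
$$H_z=\sum_{\mathbf b}\zeta_{z,\mathbf b}\,\mathbf b_1\otimes\dots\otimes\mathbf b_{k-1}\otimes g_{z,\mathbf b}.$$
For independent uniform $g_{z,\mathbf b}$, the entries of $H_z$ are independent and uniform. Hence some fixed choice of these vectors gives $\max_z\|H_z\|\lesssim1$ for 99% of the signs. At each point $\Phi=\zeta_{z,\mathbf b}\,\varepsilon$, where $\varepsilon\asymp2^{-(1+s')J}$.

In each case choose $J$ so that $\varepsilon^2\asymp2^{d_0J}/n$. Apply Lemma 5(i) with one output direction, taking the $f_i$ to be $\varepsilon$ times the indicators of the points. This gives $\mathcal R_n(\gamma,\mathbb R)\gtrsim\varepsilon^2$. The larger of the two bounds is the claimed one. ∎

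## 8 Conclusion

For smooth operators on a Hilbert space, intrinsic dimension alone does not determine the sample complexity. The Kolmogorov widths of the inputs reduce the value of each successive derivative by the factor $1-\tau/d_0$. The resulting rate is minimax optimal, occurs for elementary dispersive equations, and is attained by deep ReLU networks up to logarithms.

Two questions remain open. Our estimator for functionals uses knowledge of $\gamma$, and we have not shown that a network trained on the sample alone attains the rate of Theorem 5. We also have not determined the rates between Theorems 1 and 5 that arise when the outputs have prescribed widths.

## Appendix

### A Proof of Lemma 4

The summands are supported in disjoint closed balls of radius $2h$. On each ball we have $\|\Delta_iu\|\lesssim h$. There the $j$-th derivative of the cutoff is $O(h^{-j})$, and that of the polynomial is $O(h^{k-j})$. The Leibniz rule gives $\|\mathrm D^j\Phi\|\lesssim h^{s-j}$ on $\mathcal X$ for $j\le k+1$. Consequently,
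$$\|\mathrm D^k\Phi(u)-\mathrm D^k\Phi(u')\|\lesssim\min\{h^\alpha,h^{\alpha-1}\|u-u'\|\}\le\|u-u'\|^\alpha .\qquad∎$$

### B Proof of Lemma 5

(i) We use Assouad's method [26]. Let $\epsilon=\sigma M^{-1/2}\sum_j\eta_jy_j$, where the $\eta_j$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This noise satisfies Assumption 4. The square root of the density has a derivative of $L^2$ norm $\pi/2$. A shift by $\delta$ therefore moves the density by Hellinger distance at most $\pi|\delta|/2$.

Put $\Psi_\zeta=b\sum_i\zeta_if_i$ and $F=\sum_i\|f_i\|^2_\gamma$. Flipping $\zeta_i$ changes the law of the sample by squared Hellinger distance at most $n\pi^2b^2M\|f_i\|_\gamma^2/\sigma^2$. Choose the constant $b>0$ so small that this is at most $1/4$, and that 99% of the $\Psi_\zeta$ satisfy Assumption 3.

Neighboring laws are then within total variation distance $1/2$. Under uniform $\zeta$, any guess of $\zeta_i$ is wrong with probability at least $1/4$. Guess $\zeta_i$ by the sign of $\langle\widehat\Psi,f_i\rangle_\gamma$. By orthogonality, every estimator has average loss at least $b^2F/4$.

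All $\Psi_\zeta$ have norm $b\sqrt F$, so we may first project $\widehat\Psi$ onto the ball of that radius. Its loss is then at most $4b^2F$. The excluded signs contribute at most $0.04\,b^2F$ to the average, and hence $\mathcal R_n\ge b^2F/5$.

(ii) Rotate $\Phi$ so that its coordinates $\Phi_\nu$ are orthogonal in $L^2(\gamma)$, and put $f_{j\nu}=M^{-1/2}\Phi_\nu y_j$. Then $\sum\zeta_{j\nu}f_{j\nu}$ is $\Phi$ multiplied by the matrix $M^{-1/2}\zeta$. By the law of large numbers, $M^{-1}\zeta^\top\zeta$ tends to the identity in probability as $M\to\infty$. For large $M$, the matrix $M^{-1/2}\zeta$ therefore has norm at most $2$ for 99% of the signs, and (i) applies. ∎

### C Proof of Lemma 6

We reduce to scalar networks by a Gaussian projection of the output.

**Step 1. Scalar complexity.** Let $\mathcal G=\mathcal F_{\rm NN}(1,L,2p,2K)$, and let $V$ be its pseudo-dimension. A fixed ReLU architecture with $S$ parameters and $L$ layers has pseudo-dimension $O(SL\log S)$ [3]. The class $\mathcal G$ is covered by at most $(CLp^2)^{2K}$ architectures, each with $O(K+p)$ parameters. Sauer's lemma gives $V\lesssim m\log^3n$.

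By [2, Theorem 12.2], a class of $[-1,1]$-valued functions with pseudo-dimension at most $V$ has, on any $2n$ points, a sup-norm $\delta$-cover of size $(Cn/\delta)^V$.

In the next two steps, suppose first that $\dim\mathcal Y<\infty$, and let $g$ be an independent standard Gaussian vector in $\mathcal Y$. The bounds (13) and (14) do not depend on the dimension. They extend to general $\mathcal Y$ by projecting onto increasing finite dimensional subspaces and applying Fatou's lemma.

**Step 2. The noise.** Condition on the inputs. Let $\mathcal W\subset\mathbb R^n$ be the set of evaluation vectors of $\mathcal G$ on the encoded inputs that have Euclidean norm at most $1$. It has an $n^{-1/2}$-net of size $(Cn^2)^V$.

Given $g$, the variables $\xi_i=\langle g,\epsilon_i\rangle$ are independent and centered. Put $Z(g)=\mathbb E_\epsilon\exp(\xi_1^2/4\sigma^2)\ge1$. Then $\mathbb E_gZ\le\sqrt2$, and Jensen's inequality gives
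$$\mathbb E_\epsilon\exp\big(\xi_1^2/(4\sigma^2Z)\big)\le Z^{1/Z}\le2 .$$
Given $g$, the $\xi_i$ are thus sub-Gaussian with variance proxy $O(Z)$. The maximal inequality on the net yields $\mathbb E_\epsilon\sup_{w\in\mathcal W}\langle w,\xi\rangle^2\lesssim ZV\log n$.

Let $U\subset\mathbb R^n$ range over the spans of the evaluation vectors of the $2p$ features $\phi_i$ of two networks. The unit ball of each $U$ lies in $\mathcal W$. Since $\|(\Pi_U\otimes I)\epsilon\|^2=\mathbb E_g\|\Pi_U\xi\|^2$, we obtain
$$\mathbb E\,\Xi^2\lesssim\frac{V\log n}{n},\qquad\Xi:=n^{-1/2}\sup_U\|(\Pi_U\otimes I)\epsilon\| . \tag{13}$$

**Step 3. From the sample to $\gamma$.** The encoder is determined by the inputs in an ordered tuple $I$ of at most $m$ indices. Denote it by $E_I$. Fix $I$ and $g$, and condition on those inputs. Let $\mathcal H_I$ consist of the functions $h\circ E_I-\langle g,\Psi\rangle$ with $h\in\mathcal G$, truncated to $[-1,1]$. Its pseudo-dimension is at most $V$.

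Apply [11, Theorem 11.2] to the remaining $n'\ge n/2$ inputs, with the covering bound of Step 1. For $0<\delta\le1$, it gives
$$\mathbb P\big(\exists\chi\in\mathcal H_I:\ \|\chi\|_\gamma>2\|\chi\|_{n'}+\delta\big)\le3(Cn/\delta)^Ve^{-cn\delta^2}.$$
Use $\|\chi\|_{n'}^2\le2\|\chi\|_n^2$, take a union bound over the at most $(n+1)^m$ tuples, and integrate the tail. This yields
$$\mathbb E\sup_{I,\ \chi\in\mathcal H_I}\big(\|\chi\|_\gamma^2-16\|\chi\|_n^2\big)_+\lesssim\frac{(V+m)\log n}{n}.$$

Let $\psi(y)=\mathbb E_g\min\{\langle g,y\rangle^2,1\}$. It depends only on $\|y\|$ and satisfies $\frac14\min\{\|y\|^2,1\}\le\psi(y)\le\|y\|^2$. Averaging the last display over $g$ gives
$$\mathbb E\sup_{f\in\mathcal F}\Big(\int\psi(f-\Psi)\,d\gamma-16\|f-\Psi\|_n^2\Big)_+\lesssim\frac{(V+m)\log n}{n}. \tag{14}$$

**Step 4. Conclusion.** The evaluation vector of $\widehat f-f^*$ lies in some $U\otimes\mathcal Y$. Expanding the two empirical losses gives
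$$\|\widehat f-f^*\|_n^2\le2\|\widehat f-f^*\|_n\big(\Xi+\|f^*-\Psi\|_n\big)+1/n .$$
Hence $\|\widehat f-\Psi\|_n^2\lesssim\|f^*-\Psi\|_n^2+\Xi^2+1/n$. Since $\|\Psi\|\le1$, we also have $\|\operatorname{clip}\widehat f-\Psi\|^2\le16\,\psi(\widehat f-\Psi)$ pointwise. Combining these inequalities with (13) and (14) proves the lemma. ∎
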